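# Subgame Perfect Nash Equilibrium with a Concave Follower: Continuous Learning Generically Selects the Strong Stackelberg Outcome

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tikhonov regularization and learning via costs to move select a subgame perfect Nash equilibrium (SPNE) of a Stackelberg game through approximate equilibria in which the follower's strategy is continuous. We study all procedures of this kind at once. Action sets are compact and finite-dimensional, payoffs are continuous, and the follower maximizes a concave function on a convex set.

All such procedures lead to strong (optimistic) Stackelberg equilibria, for every payoff of the leader, if and only if the best reply graph is stable under perturbations of the follower's payoff that are linear in his action. Stability holds after a Baire-generic perturbation of this type. Almost every bi-affine perturbation suffices if the leader's action set is convex and the follower's payoff is Lipschitz and uniformly weakly convex in the leader's action. For semialgebraic data, almost every perturbation independent of the leader's action suffices. The last two statements fail without regularity assumptions.

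The results apply even when the gap between the strong and weak Stackelberg values survives all small perturbations of this type. Without genericity, no algorithm decides whether all procedures select a strong equilibrium. A semialgebraic version for several followers is also proved.

**Keywords:** Stackelberg game; subgame perfect Nash equilibrium; selection; cost to move; regularization; optimistic bilevel optimization; genericity.

## 1 Introduction

We study two-stage games $\Gamma=(X,Y,L,F)$ in which a leader picks $x\in X$ and a follower, who sees $x$, then picks $y\in Y$. The leader maximizes $L(x,y)$ and the follower maximizes $F(x,y)$.

If the follower has several best replies, such a Stackelberg game may have many subgame perfect Nash equilibria (SPNEs), with different payoffs for the leader. The outcomes that the leader likes best are the *strong*, or *optimistic*, Stackelberg equilibria. They are usually obtained by assuming that the follower breaks ties in the leader's favor.

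Morgan and Patrone [20] and Caruso, Ceparano and Morgan [7] select an SPNE without that assumption. They approximate $\Gamma$ by *classical* games, in which the best reply is unique. The first method uses a Tikhonov term. The second charges each player a vanishing cost for moving away from his previous choice.

By [7, Theorem 3.1], if the outcomes of the latter procedure converge, their limit is an SPNE outcome. Examples in [7] show that the selected SPNE can depend on the initial point, can differ from the Tikhonov one, and need be neither strong nor weak (pessimistic). Two questions remain: which SPNE is selected, and how much does the answer depend on the method?

We answer both for generic games with compact finite-dimensional action sets, continuous payoffs and a concave follower's problem. We require of a method only that it produce approximate SPNEs, with errors tending uniformly to zero, in which the follower's strategy is continuous. A *tilt* adds $\langle h(x),y\rangle$ to $F$. Tilts preserve linearity in $y$, so in general they do not remove the follower's ties.

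(i) All methods select strong Stackelberg equilibria, for every $L$, exactly when the best reply graph is stable under small continuous tilts (Theorem 3.1).

(ii) Stability holds after a residual set of continuous tilts. It holds after almost every affine tilt if $X$ is convex and $F$ is Lipschitz and uniformly weakly convex in $x$. It holds after almost every constant tilt if $X,Y,F$ are semialgebraic (Theorem 3.2). After a further generic linear perturbation of $L$, the outcomes of all methods converge to the same point (Corollary 3.1).

(iii) Affine tilts do not suffice for continuous $F$, and constant tilts do not suffice for $F$ of class $C^k$, for any finite $k$. Without genericity, it is undecidable whether all methods select a strong equilibrium (Section 3.3).

(iv) With several followers and semialgebraic data, a generic constant tilt gives an alternative. Either no approximation of the marginal payoffs has unique equilibria, or every such approximation selects an optimistic outcome. The second case occurs in monotone games (Theorem 4.1).

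Thus, generically, the leader obtains the optimistic payoff from a follower who learns continuously and knows nothing of the leader's preferences.

The closest earlier result is due to von Stengel and Zamir [21]: in generic bimatrix games, all SPNEs give the leader the same payoff. There the leader can make the desired reply unique by a small change of action; see also [15, 4]. That argument fails when the desired reply lies inside a face of optimal replies, and then the strong and weak values may differ robustly (Example 3.1). Convergence of particular smoothings to the unperturbed model has been obtained for pricing problems in [13, 17]. General perturbation schemes for constructing SPNEs are given in [6]. To our knowledge, neither the characterization nor the generic selection theorem has appeared before.

Section 2 defines the procedures. Section 3 contains the selection results, and Section 4 treats several followers. Section 5 relates them to earlier methods and concepts, and Section 6 concludes. The longer constructions are in the Appendix.

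## 2 Continuous procedures and interpretation

We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for supremum norms. Convergence of compact sets is in the Hausdorff distance.

**Definition 2.1** A game $\Gamma=(X,Y,L,F)$ belongs to the family $\mathcal C$ if:

- $(\mathcal A1)$ $X\subset\mathbb R^p$ is nonempty and compact;
- $(\mathcal A2)$ $Y\subset\mathbb R^m$ is nonempty, compact and convex;
- $(\mathcal L)$ $L$ is continuous on $X\times Y$;
- $(\mathcal F)$ $F$ is continuous on $X\times Y$ and $F(x,\cdot)$ is concave for every $x$.

This is the family of [7], restricted to continuous payoffs. Throughout Sections 2 and 3, $\Gamma\in\mathcal C$. Set
$$M(x)=\operatorname*{Arg\,max}_{y\in Y}F(x,y),\qquad G=\operatorname{gph}M,\qquad D=\operatorname{diam}Y .$$
The set $G$ is compact. A profile $(\bar x,\varphi)$ is an SPNE if $\varphi(x)\in M(x)$ for all $x$ and $\bar x$ maximizes $L(\cdot,\varphi(\cdot))$. The strong and weak values are
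$$v^s=\max_G L,\qquad v^w=\sup_{x\in X}\min_{y\in M(x)}L(x,y).$$
A *strong Stackelberg equilibrium* is a maximizer of $L$ on $G$. It becomes an SPNE when arbitrary best replies are assigned to the leader's other actions.

A function $\psi:X\to Y$ is an *$\varepsilon$-reply* if $F(x,\psi(x))\ge\max_Y F(x,\cdot)-\varepsilon$ for all $x\in X$.

**Definition 2.2** A *continuous procedure* for $\Gamma$ is a sequence $(x_n,\psi_n)_n$ such that, for some positive numbers $\varepsilon_n\to0$:

- $(\mathcal P1)$ $\psi_n$ is a continuous $\varepsilon_n$-reply;
- $(\mathcal P2)$ $L(x_n,\psi_n(x_n))\ge L(x,\psi_n(x))-\varepsilon_n$ for all $x\in X$.

Its *outcomes* are the points $(x_n,\psi_n(x_n))$. A point is *approachable* if it is a cluster point of the outcomes of some continuous procedure.

A *classical approximation* of $\Gamma$ is a sequence of games $(X,Y,L_n,F_n)$ with continuous payoffs and single-valued best replies, such that $L_n\to L$ and $F_n\to F$ uniformly. Each best reply function has a compact graph, so it is continuous. Hence SPNEs of these games form a continuous procedure, with any $\varepsilon_n\to0$ exceeding $2\max\{\|L_n-L\|,\|F_n-F\|\}$.

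One example is Tikhonov regularization, $F_n=F-\alpha_n|y|^2$ with $\alpha_n\downarrow0$. Another is the procedure of [7].

> **Procedure $(\mathcal{CM})$.** Take $(\bar x_0,\bar y_0)\in X\times Y$, set $\varphi_0\equiv\bar y_0$, and take positive $\beta_n,\gamma_n\to+\infty$. For $n\ge1$, let $(\bar x_n,\varphi_n)$ be an SPNE for the payoffs
> $$L_n=L-\frac{|x-\bar x_{n-1}|^2}{2\beta_{n-1}},\qquad F_n=F-\frac{|y-\varphi_{n-1}(x)|^2}{2\gamma_{n-1}} .$$

By induction, $F_n$ is continuous and strictly concave in $y$. So $(\mathcal{CM})$ is a classical approximation.

**Interpretation of the procedures** The follower responds almost optimally, and his response has no jumps. No updating rule is prescribed, and his strategy may depend on the whole past. Suppose, for instance, that the $\psi_n$ are continuous and $F(x,\psi_n(x))$ increases to $\max_YF(x,\cdot)$ for each $x$. Then $(\mathcal P1)$ holds by Dini's theorem. Thus every continuous, improving and ultimately successful learning rule is covered.

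**Lemma 2.1.** *If $F(x_n,y_n)\ge\max_YF(x_n,\cdot)-\varepsilon_n$ and $\varepsilon_n\to0$, then $\operatorname{dist}((x_n,y_n),G)\to0$.*

*Proof.* By continuity, every cluster point $(x,y)$ satisfies $F(x,y)\ge F(x,u)$ for all $u\in Y$. The claim follows by compactness. □

For $h\in C(X,\mathbb R^m)$, let
$$F^h(x,y)=F(x,y)+\langle h(x),y\rangle,$$
with best reply correspondence $M^h$ and graph $G^h$. We identify vectors with constant functions. A best reply for $F^{h'}$ is optimal for $F^h$ up to $D\|h'-h\|$. By Lemma 2.1, the map $h\mapsto G^h$ is therefore upper semicontinuous.

**Definition 2.3** A point $z\in G$ is *stable* if $\operatorname{dist}(z,G^h)\to0$ as $\|h\|\to0$. The payoff $F$ is *stable* if every point of $G$ is stable.

Stability does not involve $L$. It is also much weaker than continuity of $M$, because the leader's action is allowed to move along with the reply.

**Lemma 2.2.** *If $\psi$ is an $\varepsilon$-reply for $F$ and $(x,y)\in G^h$, then $\langle h(x),\psi(x)-y\rangle\le\varepsilon$.*

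*Proof.* Optimality of $y$ gives $\langle h(x),\psi(x)-y\rangle\le F(x,y)-F(x,\psi(x))\le\varepsilon$. □

## 3 SPNE selection results

### 3.1 A characterization

We first show that the stable points are exactly those that a continuous follower cannot avoid.

**Proposition 3.1.** *Let $z_0=(x_0,y_0)\in G$.*

*(i) If $z_0$ is stable, then $\operatorname{dist}(z_0,\operatorname{gph}\psi_n)\to0$ for every sequence $(\psi_n)_n$ satisfying $(\mathcal P1)$.*

*(ii) If $z_0$ is not stable, there are continuous payoffs $F_n$, strictly concave in $y$ and converging uniformly to $F$, whose best reply graphs stay at a fixed positive distance from $z_0$.*

*Proof.* (i) We use the approximate reply itself to define a tilt:
$$h_n(x)=\sqrt{\varepsilon_n}\,(\psi_n(x)-y_0).$$
This function is continuous and $\|h_n\|\le D\sqrt{\varepsilon_n}$. By stability, there are $(u_n,y_n)\in G^{h_n}$ converging to $z_0$.

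Put $w_n=\psi_n(u_n)-y_0$. Lemma 2.2 gives $\langle w_n,w_n-(y_n-y_0)\rangle\le\sqrt{\varepsilon_n}$, and hence
$$|w_n|^2\le|w_n|\,|y_n-y_0|+\sqrt{\varepsilon_n}.$$
Therefore $w_n\to0$ and $(u_n,\psi_n(u_n))\to z_0$.

(ii) Choose $\rho>0$ and $h_n\to0$ with $\operatorname{dist}(z_0,G^{h_n})\ge2\rho$. Fix $n$. The unique best reply for $F^{h_n}-\eta|y|^2$ is an $O(\eta)$-reply for $F^{h_n}$. By Lemma 2.1, applied to $F^{h_n}$, its graph lies within $\rho$ of $G^{h_n}$ for some $\eta=\eta_n\in\,]0,1/n[$. Take $F_n=F^{h_n}-\eta_n|y|^2$. □

**Theorem 3.1.** *The following statements about $(X,Y,F)$ are equivalent.*

*(i) $F$ is stable.*

*(ii) $\operatorname{gph}\psi_n\to G$ for every sequence $(\psi_n)_n$ satisfying $(\mathcal P1)$.*

*(iii) For every continuous $L$, the approachable points are exactly the strong Stackelberg equilibria.*

*(iv) For every continuous $L$ and every classical approximation, all cluster points of the SPNE outcomes are strong Stackelberg equilibria.*

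*Proof.* (i)⇒(ii). By Lemma 2.1, the graphs of the $\psi_n$ eventually lie in any given neighborhood of $G$. By Proposition 3.1, the functions $\operatorname{dist}(\cdot,\operatorname{gph}\psi_n)$ tend to zero on $G$. They are $1$-Lipschitz and $G$ is compact, so they do so uniformly.

(ii)⇒(iii). Uniform continuity of $L$ gives
$$\max_{x\in X}L(x,\psi_n(x))\to v^s. \tag{1}$$
By $(\mathcal P2)$, the leader's payoffs along any continuous procedure tend to $v^s$. The cluster points of its outcomes lie in $G$, so they are strong equilibria.

Conversely, let $z$ be a strong equilibrium and let $\psi_n$ be the Tikhonov replies. By (ii), we can choose $x_n$ with $(x_n,\psi_n(x_n))\to z$. By (1), condition $(\mathcal P2)$ holds after enlarging $\varepsilon_n$, still with $\varepsilon_n\to0$. Thus $z$ is approachable.

(iii)⇒(iv). The SPNEs of a classical approximation form a continuous procedure.

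(iv)⇒(i). Suppose that $z_0\in G$ is not stable, and set $L(z)=-|z-z_0|^2$. Then $z_0$ is the only strong equilibrium. The payoffs $F_n$ of Proposition 3.1(ii), with $L_n=L$, form a classical approximation whose outcomes stay away from $z_0$. □

### 3.2 Generic selection

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A function is semialgebraic if its graph is. We also use the following assumption.

- $(\mathcal W)$ $X$ is convex and there is $K\ge0$ such that $F(\cdot,y)+K|\cdot|^2$ is convex and Lipschitz on $X$ for every $y\in Y$.

It holds if $X$ is convex and $F$ has a gradient in $x$ that is Lipschitz in $x$, uniformly in $y$. It requires no smoothness in $y$ and no further structure of $Y$.

**Theorem 3.2.** *The tilted payoff $F^h$ is stable in each of the following cases:*

*(a) for every $h$ in a residual subset of $C(X,\mathbb R^m)$;*

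*(b) under $(\mathcal W)$, for $h(x)=a+Bx$ with $(a,B)\in\mathbb R^m\times\mathbb R^{m\times p}$ outside a set of Hausdorff dimension at most $m(p+1)-1$, and so for almost every $(a,B)$;*

*(c) if $X$, $Y$ and $F$ are semialgebraic, for $h\equiv a$ with $a\in\mathbb R^m$ outside a closed semialgebraic set of dimension less than $m$.*

*For these $h$ and every continuous $L$, the approachable points of $(X,Y,L,F^h)$ are exactly its strong Stackelberg equilibria.*

The exceptional sets depend neither on the leader's payoff nor on the procedure.

We need two auxiliary results. Under $(\mathcal W)$, put
$$H(x,y)=F(x,y)+(K+1)|x|^2 .$$
This function is strictly convex in $x$, concave in $y$, and gives the follower the same best replies as $F$. Define
$$\partial H(x,y)=\{\xi\in\mathbb R^p:\ H(u,y)\ge H(x,y)+\langle\xi,u-x\rangle\ \text{ for all }u\in X\}.$$
This set is nonempty, since a Lipschitz convex function on $X$ has a finite convex extension to $\mathbb R^p$.

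**Lemma 3.1** (on separation of ties)**.** *Assume $(\mathcal W)$ and let $(x_0,y_0)\in G$. Suppose that some $\xi\in\partial H(x_0,y_0)$ belongs to no $\partial H(x_0,y)$ with $y\in M(x_0)\setminus\{y_0\}$. Then $(x_0,y_0)$ is stable.*

*Proof.* Put $J(x,y)=H(x,y)-\langle\xi,x\rangle$. Let $T(y)$ be the unique minimizer of $J(\cdot,y)$ on $X$. The map $T$ is continuous and $T(y_0)=x_0$.

Let $(\psi_n)_n$ satisfy $(\mathcal P1)$. Brouwer's theorem gives points $u_n=T(\psi_n(u_n))$. Every cluster point $(x',y')$ of $(u_n,\psi_n(u_n))$ lies in $G$ and satisfies $x'=T(y')$. Consequently,
$$J(x_0,y_0)\le J(x',y_0)\le J(x',y')\le J(x_0,y')\le J(x_0,y_0).$$
All these inequalities are equalities, so $x'=x_0$ by strict convexity. Now $y'\in M(x_0)$, and $x_0=T(y')$ means that $\xi\in\partial H(x_0,y')$. Hence $y'=y_0$.

We have shown that $\operatorname{dist}((x_0,y_0),\operatorname{gph}\psi_n)\to0$ for every such sequence. Proposition 3.1(ii) yields stability. □

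At an interior point $x_0$ of $X$, with $F$ differentiable in $x$, the hypothesis says that no other best reply has the same gradient $\nabla_xF(x_0,\cdot)$ as $y_0$. This is a twist condition, imposed only on ties.

**Lemma 3.2** (on local sections)**.** *Let $\mathcal S\subset\mathbb R^m\times\mathbb R^k$ be semialgebraic. There is a closed semialgebraic set $\mathcal N\subset\mathbb R^m$ of dimension less than $m$ with the following property. If $(a,z_0)\in\mathcal S$ and $a\notin\mathcal N$, there is a Lipschitz map $z(\cdot)$ on a closed ball centered at $a$ such that $z(a)=z_0$ and $(c,z(c))\in\mathcal S$ for all $c$ in the ball.*

*Proof.* Partition $\mathcal S$ into finitely many smooth semialgebraic submanifolds. On each, the critical values of the projection to $\mathbb R^m$ form a semialgebraic set of dimension less than $m$, by the semialgebraic Sard theorem [3, Chapters 2 and 9]. Let $\mathcal N$ be the closure of their union. For $a\notin\mathcal N$, the projection is a submersion at $(a,z_0)$ on the submanifold containing that point. It therefore has a smooth local section through it. □

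*Proof of Theorem 3.2.* The last assertion follows from Theorem 3.1, so it is enough to prove stability.

(a) Fort's theorem [10] states that an upper semicontinuous map from a complete metric space to the nonempty compact subsets of a metric space is lower semicontinuous at all points of a residual set. Apply it to $h\mapsto G^h$. Lower semicontinuity at $h$ is stability of $F^h$.

(b) We use a refinement of the Ewald–Larman–Rogers theorem [9] due to Fu, Pokorný and Rataj [12, Theorem A]:

> Let $C\subset\mathbb R^d$ be closed and convex. Let $T_C$ be the set of pairs $(v,w)$ of unit vectors such that $v$ is the direction of a nondegenerate segment of $\partial C$ lying in a supporting hyperplane with outer normal $w$. Then $T_C$ has $\sigma$-finite $(d-2)$-dimensional Minkowski content. In particular, its Hausdorff dimension is at most $d-2$.

For $(\zeta,u)\in\mathbb R^p\times Y$, define
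$$W(\zeta,u)=\min_{x\in X}\{H(x,u)-\langle\zeta,x\rangle\}.$$
This function is continuous and jointly concave. Its hypograph
$$C=\{(\zeta,u,t)\in\mathbb R^p\times Y\times\mathbb R:\ t\le W(\zeta,u)\}$$
is closed and convex in $\mathbb R^d$, where $d=p+m+1$. It does not depend on the tilt.

Suppose that $F^h$ is not stable, where $h(x)=a+Bx$. The payoff $F^h$ also satisfies $(\mathcal W)$. By Lemma 3.1, there are $x\in X$, distinct $y,y'\in M^h(x)$ and $\xi\in\mathbb R^p$ such that
$$\eta:=\xi-B^\top y\in\partial H(x,y),\qquad \eta':=\xi-B^\top y'\in\partial H(x,y'). \tag{2}$$
Put $c=a+Bx$ and $\mu=\max_{u\in Y}\{H(x,u)+\langle c,u\rangle\}$. Every $(\zeta,u,t)\in C$ satisfies
$$\langle x,\zeta\rangle+\langle c,u\rangle+t\le H(x,u)+\langle c,u\rangle\le\mu .$$
At $(\eta,y,W(\eta,y))$, the first inequality is an equality by (2), and the second is an equality because $y\in M^h(x)$. The same holds at $(\eta',y',W(\eta',y'))$.

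The segment between these two points therefore lies in a supporting hyperplane with outer normal $(x,c,1)$. Its direction has the form $(-B^\top(y'-y),\,y'-y,\,s)$ for some real $s$. After normalizing, we obtain $(v,w)\in T_C$ whose components in $\mathbb R^p\times\mathbb R^m\times\mathbb R$ satisfy
$$v_2\ne0,\qquad w_3>0,\qquad B^\top v_2=-v_1,\qquad a=\frac{w_2-Bw_1}{w_3}. \tag{3}$$

Choose $i$ such that the $i$-th coordinate of $v_2$ is nonzero. By (3), the $i$-th row of $B$ and the vector $a$ are smooth functions of $(v,w)$ and the other $m-1$ rows of $B$. Thus the exceptional pairs $(a,B)$ are covered by $m$ locally Lipschitz images of subsets of $T_C\times\mathbb R^{p(m-1)}$. Their Hausdorff dimension is at most
$$(p+m-1)+p(m-1)=m(p+1)-1 .$$

(c) The set $\mathcal S=\{(c,x,y):y\in M^c(x)\}$ is semialgebraic by the Tarski–Seidenberg theorem. Take $\mathcal N$ from Lemma 3.2. Let $a\notin\mathcal N$ and $z_0\in G^a$, and let $z(c)=(x(c),y(c))$ be a section through $z_0$, with Lipschitz constant $\kappa$.

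If $\|h\|$ is small, the continuous map $c\mapsto a+h(x(c))$ sends the closed ball of center $a$ and radius $\|h\|$ into itself. At a fixed point $c$ we have
$$y(c)\in M^c(x(c))=M^{a+h}(x(c)).$$
Hence $\operatorname{dist}(z_0,G^{a+h})\le\kappa\|h\|$, and $z_0$ is stable. □

**Corollary 3.1.** *Assume that $F$ is stable. For almost every $\ell\in\mathbb R^{p+m}$, the game $(X,Y,L+\langle\ell,\cdot\rangle,F)$ has a unique strong Stackelberg equilibrium, and the outcomes of every continuous procedure for that game converge to it. In particular, the outcomes of $(\mathcal{CM})$ converge to it for every initial point and all positive $\beta_n,\gamma_n\to+\infty$.*

*Proof.* The function $\ell\mapsto\max_G(L+\langle\ell,\cdot\rangle)$ is finite and convex, so it is differentiable almost everywhere. Every maximizer is a subgradient. At a point of differentiability the maximizer is therefore unique. By Theorem 3.1, it is the only cluster point of the outcomes. □

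For semialgebraic games there is also a rate that does not depend on the method.

**Proposition 3.2.** *Let $X,Y,L,F$ be semialgebraic, with $L$ Lipschitz, and put $V(c)=\max_{G^c}L$. For each $a$ outside a closed semialgebraic set of dimension less than $m$, there is a constant $\Lambda$ such that every continuous procedure for $(X,Y,L,F^a)$ satisfies*
$$|L(x_n,\psi_n(x_n))-V(a)|\le\Lambda\sqrt{\varepsilon_n}\qquad\text{for all large }n.$$

*Proof.* The semialgebraic function $V$ is $C^1$ outside a closed semialgebraic set of dimension less than $m$. Take $a$ outside this set and outside the set $\mathcal N$ used in part (c) above. Let $\psi$ be a continuous $\varepsilon$-reply for $F^a$. By $(\mathcal P2)$, it suffices to show that $\max_xL(x,\psi(x))=V(a)+O(\sqrt\varepsilon)$, uniformly in $\psi$.

Let $z_0=(x_0,y_0)$ maximize $L$ on $G^a$. Take a section $z(\cdot)$ through $z_0$ on a ball of radius $r$, with Lipschitz constant $\kappa$. Fix $\lambda>0$ with $\lambda D\le r$ and $\lambda\kappa\le1/2$. Brouwer's theorem gives a point $c$ such that
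$$c=a+\lambda w,\qquad w=\psi(x(c))-y_0 .$$
Then $|z(c)-z_0|\le|w|/2$, and Lemma 2.2 yields
$$\varepsilon\ge\lambda\langle w,w-(y(c)-y_0)\rangle\ge\lambda|w|^2/2 .$$
So $(x(c),\psi(x(c)))$ is within $O(\sqrt\varepsilon)$ of $z_0$. This proves the lower bound.

For the upper bound, fix $x$ and let $y$ maximize $F^a(x,\cdot)-\frac12|\cdot-\psi(x)|^2$ on $Y$. Then $|y-\psi(x)|^2\le2\varepsilon$. By concavity, $y\in M^c(x)$ with $c=a+\psi(x)-y$. Thus
$$L(x,\psi(x))\le V(c)+O(\sqrt\varepsilon)\le V(a)+O(\sqrt\varepsilon). \qquad\square$$

The exponent cannot be improved, as $Y=[-1,1]$, $F=-y^2$, $L=y$ shows for every small $a$.

**Remark 3.1 (on coupled constraints)** Suppose that the follower must choose in $Y(x)\subseteq Y$, where $Y(\cdot)$ is continuous with nonempty compact convex values. Require all replies to be feasible. Then Theorem 3.1 and Theorem 3.2(a) hold with the same proofs. So does Theorem 3.2(c), if $Y(\cdot)$ has a semialgebraic graph.

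### 3.3 Examples and exceptional games

The first example shows that genericity does not remove the multiplicity of SPNE payoffs. The procedures really do select.

**Example 3.1** Let $X=Y=[-1,1]$, $F(x,y)=xy$ and $L(x,y)=-y^2$. Take any continuous tilt with $\|h\|<1$.

The coefficient $x+h(x)$ vanishes somewhere, and there every reply is optimal. At every $x$, at least one of $1$ and $-1$ is optimal. Hence $v^s=0$ and $v^w=-1$, and every number in $[-1,0]$ is an SPNE payoff of the leader. No action of the leader makes $y=0$ the unique best reply.

Nevertheless, for small $\varepsilon$, a continuous $\varepsilon$-reply is negative at $x=-1$ and positive at $x=1$. It vanishes in between, so the leader obtains $0$.

The remaining constructions use games of the form
$$Y=\{y\in\mathbb R^m:|y|\le1\},\qquad F(x,y)=\langle g(x),y\rangle,\qquad L(x,y)=-|y|^2 . \tag{4}$$
Suppose that $g$ has a zero but is a uniform limit of continuous maps $g_n$ without zeros. Then $v^s=0$. The payoffs $\langle g_n(x),y\rangle$ give a classical approximation with best replies $g_n/|g_n|$, and the leader's payoff is always $-1$. So $F$ is not stable.

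Such maps $g_n$ exist whenever $g$ is a uniform limit of continuous maps whose images have empty interior: subtract a small vector outside each image.

**Example 3.2** There is a game (4) with $X=[0,1]$, $m=2$ and $g$ continuous, for which $F^{a+Bx}$ is unstable whenever $|a|\le1$ and $|B|\le1/8$. Thus $(\mathcal W)$ cannot be dropped from Theorem 3.2(b).

**Example 3.3** For every integer $k\ge1$, there is a game (4) with $X$ a Euclidean ball, $m=2$ and $g$ of class $C^k$, for which $F^a$ is unstable whenever $a\in[-1,0]^2$. Thus no fixed finite order of smoothness can replace semialgebraicity in Theorem 3.2(c).

Finally, genericity cannot be replaced by an algorithmic test that is both necessary and sufficient.

**Proposition 3.3.** *Consider the games (4) in which $m=3$, $X$ is a union of faces of the standard simplex of $\mathbb R^p$, and $g(x)=Bx$ for a rational matrix $B$. No algorithm decides, given $X$ and $B$, whether every approachable point is a strong Stackelberg equilibrium.*

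The two constructions and the proof are in the Appendix.

## 4 Several followers

Extending costs to move to more than one follower is the first research direction named in [7]. Keep $(\mathcal A1)$, $(\mathcal A2)$ and $(\mathcal L)$, and let $Y=Y_1\times\dots\times Y_N$. The followers move simultaneously after seeing $x$. Follower $i$ has a payoff $F_i$ that is concave and differentiable in $y_i$. We assume that
$$\Phi=(\nabla_{y_1}F_1,\dots,\nabla_{y_N}F_N)$$
is continuous. For any continuous $\Psi:X\times Y\to\mathbb R^m$, set
$$G(\Psi)=\{(x,y)\in X\times Y:\ \langle\Psi(x,y),u-y\rangle\le0\ \text{ for all }u\in Y\}.$$
This set is compact, and its fibers over $X$ are nonempty by Brouwer's theorem. The graph of the followers' Nash equilibrium correspondence is $G(\Phi)$. Adding $\langle a_i,y_i\rangle$ to each $F_i$ replaces $\Phi$ by $\Phi+a$.

**Theorem 4.1.** *Let $X$, $Y$ and $\Phi$ be semialgebraic. For every $a$ outside a closed semialgebraic set of dimension less than $m$, we have $G(\Phi_n)\to G(\Phi+a)$ whenever continuous maps $\Phi_n$ converge uniformly to $\Phi+a$. For these $a$, the following also hold.*

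*(i) Suppose that each $G(\Phi_n)$ is the graph of a function $\psi_n$ and that $(\mathcal P2)$ holds. Then every cluster point of $(x_n,\psi_n(x_n))$ maximizes $L$ on $G(\Phi+a)$.*

*(ii) Suppose that $-\Phi(x,\cdot)$ is monotone for every $x$. Then $(\mathcal{CM})$, with each follower paying for his own move, is well defined for the tilted game and satisfies the hypotheses of (i).*

*(iii) Suppose that $X$ is convex and that the tilted followers' game has a disconnected equilibrium set at some $x_0$. Then no sequence $(\Phi_n)_n$ as in (i) exists.*

*Proof.* Apply Lemma 3.2 to $\{(c,z):z\in G(\Phi+c)\}$. Take $a\notin\mathcal N$, a point $z_0\in G(\Phi+a)$, and a section $z(\cdot)$ through it. Put $r_n=\|\Phi_n-\Phi-a\|$.

For large $n$, the map
$$c\mapsto\Phi_n(z(c))-\Phi(z(c))$$
sends the closed ball of center $a$ and radius $r_n$ into itself. At a fixed point $c_n$, the maps $\Phi_n$ and $\Phi+c_n$ agree at $z(c_n)$. Hence $z(c_n)\in G(\Phi_n)$, and $z(c_n)\to z_0$.

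Conversely, every cluster point of a sequence $z_n\in G(\Phi_n)$ lies in $G(\Phi+a)$, by passing to the limit in the defining inequalities. Compactness gives Hausdorff convergence.

(i) This follows from convergence of the graphs, as in (1).

(ii) At step $n$,
$$\Phi_n(x,y)=\Phi(x,y)+a-\frac{y-\varphi_{n-1}(x)}{\gamma_{n-1}} .$$
The map $-\Phi_n(x,\cdot)$ is strongly monotone, so the equilibrium $\varphi_n(x)$ is unique. By induction, $\Phi_n$ is continuous, and $\varphi_n$ has a compact graph and is continuous. Moreover $r_n\le D/\gamma_{n-1}\to0$. The leader's cost vanishes uniformly, which gives $(\mathcal P2)$.

(iii) Cover the equilibrium set at $x_0$ by disjoint open sets $U_1,U_2$, each of which meets it. Choose $r>0$ so that all equilibria at points of $X_r=\{x\in X:|x-x_0|\le r\}$ lie in $U_1\cup U_2$.

If $(\Phi_n)_n$ were as in (i), each $\psi_n$ would be continuous. By convergence of the graphs, $\psi_n(X_r)$ would eventually lie in $U_1\cup U_2$ and meet both sets. This is impossible, because $X_r$ is connected. □

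Case (iii) is robust. For $X=Y_1=Y_2=[-1,1]$ and $F_i=y_1y_2+xy_i$, both $(1,1)$ and $(-1,-1)$ are strict equilibria at $x=0$ whenever $|a_1|,|a_2|<1$.

## 5 Connections with other methods and solution concepts

### 5.1 Connections with costs to move and Tikhonov regularization

Corollary 3.1 shows that the convergence hypothesis of [7, Theorem 3.1] holds generically in $\mathcal C$, and it identifies the limit. When $F$ is stable, the initial point and the costs can affect only the choice among several strong equilibria and the follower's behavior off the equilibrium path. The same is true of the choice between the methods of [7] and [20].

**Example 5.1** The game used in [7, Section 4] to separate these notions has
$$X=[1/2,2],\qquad Y=[-1,1],\qquad L=-x-y,\qquad F=\min\{0,1-x\}\,y .$$
There $(\mathcal{CM})$ selects the outcome $(1,-1)$, whereas the strong equilibrium is $(1/2,-1)$.

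The exceptional constant tilts of this game are exactly $a=0$ and $a=1$. For these values, a constant strategy is an exact reply and misses part of $G^a$. For $a<0$ or $a>1$, the best reply is single-valued. For $0<a<1$, the coefficient of $y$ changes sign at its only zero $x=1+a$, and Theorem 3.1(ii) follows from the intermediate value theorem.

Consequently, all procedures converge to the strong equilibrium $(1/2,-1)$ if $a<0$, and to the strong equilibrium $(1+a,-1)$ if $0<a<1$.

### 5.2 Connections with weak equilibria and selection maps

If $F$ is stable and $v^w<v^s$, no classical approximation recovers the weak value. Uniform approximations designed for the weak problem, in the spirit of [19], must then keep set-valued replies.

Another approach fixes the reply that an algorithm or a regularizer selects in the limit, and lets the leader optimize against it [1, 8]. The order of these two operations matters. In Example 3.1, with $h=0$ and $\bar y_0=1$, the strategies of $(\mathcal{CM})$ converge pointwise to a function with values in $\{-1,1\}$. The leader obtains $-1$ against this limit, but his payoffs along the procedure tend to $0$. This gap is why [7] and [20] must redefine the limit strategy at one point. In stable games, that correction gives the leader exactly the optimistic payoff.

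### 5.3 Connections with essential equilibria and purification

Stability is an analogue, for points of the best reply graph, of the essential equilibria of Wu and Jiang [22]. The use of Fort's theorem follows that tradition.

Combining Sard's theorem with a fixed point argument is familiar from Harsanyi's purification theorem [16, 14], and semialgebraic genericity from Blume and Zame [2]. The dimension count in Theorem 3.2(b) is of the kind used by Zalgaller [23] for flats supporting a convex body. What links these tools to selection is Proposition 3.1: stability under linear tilts alone controls every continuous approximate reply.

## 6 Conclusion

For generic games in $\mathcal C$, the limits of approximate SPNEs with continuous strategies are exactly the strong Stackelberg equilibria. This identifies what costs to move and Tikhonov regularization select. It also justifies the optimistic model without any benevolence on the follower's part.

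The conclusion concerns a leader who optimizes globally. It does not cover all games: structural indifference can make a model exceptional, and the method can then matter. We do not know whether $(\mathcal W)$ can be weakened to Lipschitz continuity in $x$, or whether Theorem 3.2(b) holds under coupled constraints.

## Appendix

**Construction of Example 3.2** Choose $d_0,\dots,d_{N-1}\in\mathbb R^2$, with $N\ge2$, so that every point of the disc of radius $4$ centered at the origin is within $1/2$ of one of them. On the Cantor set of points
$$x=\sum_{j\ge1}2i_j(2N)^{-j},\qquad i_j\in\{0,\dots,N-1\},$$
define $g(x)=\sum_{j\ge1}4^{-j}d_{i_j}$. The digits are determined by $x$ and depend continuously on it. Extend $g$ continuously to $[0,1]$.

Let $|a|\le1$ and $|B|\le1/8$, and put $r_0=a$. Given $r_{j-1}$ with $|r_{j-1}|\le4^{1-j}$, choose $i_j$ so that $|4^jr_{j-1}+d_{i_j}|\le1/2$. Set
$$r_j=r_{j-1}+4^{-j}d_{i_j}+2i_j(2N)^{-j}B .$$
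Then
$$|r_j|\le\tfrac12\,4^{-j}+\tfrac18(2N)^{1-j}\le4^{-j}.$$
In the limit we obtain a point $x$ with $g(x)+a+Bx=0$. Every continuous planar path is a uniform limit of polygonal paths, so the observation following (4) applies.

**Construction of Example 3.3** The idea is that of Kaufman's singular map of a cube onto a square [18]. Take an integer $q>3^k$, let $p=q^2$, and let $X$ be the closed unit ball of $\mathbb R^p$. With $e_i$ the coordinate vectors, the maps
$$S_i(x)=\tfrac35e_i+\tfrac13x,\qquad i=1,\dots,p,$$
send $X$ onto disjoint closed balls in its interior. Choose smooth functions $\theta_i:\mathbb R^p\to[0,1]$ with disjoint supports in the interior of $X$ and with $\theta_i=1$ on $S_i(X)$. Let $d_1,\dots,d_p$ enumerate $\{0,\dots,q-1\}^2$. Define on $\mathbb R^p$
$$g_1=\frac1q\sum_i\theta_id_i,\qquad g_{j+1}=\frac1q\sum_i g_j\circ S_i^{-1},\qquad g=\sum_{j\ge1}g_j .$$
The summands of $g_{j+1}$ have disjoint supports, so $\|g_{j+1}\|_{C^k}\le3^kq^{-1}\|g_j\|_{C^k}$. Hence $g$ is of class $C^k$.

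For $x\in X$ we have $g(S_i(x))=(d_i+g(x))/q$. Iterating this identity and using expansions in base $q$, we see that the compact set $g(X)$ contains $[0,1]^2$. So $g+a$ has a zero for every $a\in[-1,0]^2$.

Let $s_j=g_1+\dots+g_j$. On $S_i(X)$ we have $s_{j+1}=(d_i+s_j\circ S_i^{-1})/q$, and outside these balls $s_{j+1}=g_1$. The image of $g_1$ lies in the union of the segments $[0,d_i/q]$. By induction, the image of each $s_j$ lies in finitely many segments. Since $s_j+a\to g+a$ uniformly, the observation following (4) applies again.

**Proof of Proposition 3.3** Let $\Sigma$ be the boundary of a tetrahedron in $\mathbb R^3$ with rational vertices and with the origin in its interior. We use the following theorem of Čadek, Krčál, Matoušek, Vokřínek and Wagner [5]. Given finite simplicial complexes $A\subseteq P$ and a simplicial map $f$ from $A$ to the $2$-sphere $\Sigma$, it is undecidable whether $f$ extends continuously to $P$. Our reduction adapts the one used by Franek and Krčál [11] for robust zeros of maps.

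Subdivide barycentrically, so that every simplex of $P$ whose vertices all lie in $A$ belongs to $A$. The map $f$ is still affine on simplices, with rational values at the vertices. Add to $P$ an isolated vertex outside $A$; this does not affect extendability.

Realize $P$ as a union $X$ of faces of a standard simplex. Let the column of $B$ indexed by a vertex $\nu$ be $f(\nu)$ if $\nu\in A$, and $0$ otherwise. Then $g(x)=Bx$ equals $f$ on $A$ and has a zero, so $v^s=0$. We show that every approachable point is a strong equilibrium if and only if $f$ does not extend.

Suppose first that $f$ does not extend. Let $\psi$ be a continuous $\varepsilon$-reply with $\varepsilon<\min_{u\in\Sigma}|u|$. On $A$ we have
$$\langle f,\psi\rangle\ge|f|-\varepsilon>0 .$$
The straight-line homotopy between $f$ and $\psi|_A$ therefore avoids the origin. If $\psi$ had no zero, the homotopy extension property and radial projection onto $\Sigma$ would give an extension of $f$. Hence $\psi$ has a zero. The leader's payoffs along every continuous procedure then tend to $0$, and every approachable point is a strong equilibrium.

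Suppose now that $f$ has an extension $\tilde f:X\to\Sigma$. For $x\in X$, let $x^A$ be obtained by setting to zero the coordinates outside $A$, and let $t=t(x)$ be the sum of the coordinates of $x^A$. If $t>0$, then $x^A/t\in A$ and $Bx=t\,f(x^A/t)$. For $0<\delta<1$, define
$$\rho_\delta(x)=\begin{cases}x^A/t,&t\ge\delta,\\[4pt] \dfrac{x^A}{\delta}+\dfrac{1-t/\delta}{1-t}\,(x-x^A),&t\le\delta.\end{cases}$$
This map is continuous and sends each simplex of $X$ into itself. The function
$$g_\delta(x)=\max\{t,\delta\}\,\tilde f(\rho_\delta(x))$$
is continuous and has no zero. It equals $Bx$ where $t\ge\delta$, and differs from $Bx$ by $O(\delta)$ elsewhere. By the observation following (4), some continuous procedure always gives the leader $-1$. Its cluster points are not strong equilibria. □
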